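# A short proof of the log n upper bound of likelihood ratio for regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukumizu and Hagiwara (2003) proved that the likelihood ratio test statistic (LRTS) of a regression model of finite VC-dimension is at most of order $\log n$, where $n$ is the sample size. This paper gives a short proof that uses only Sauer's lemma and Markov's inequality. We round each regression function toward the true one. By concavity, with high probability the rounding lowers the log likelihood by at most one, however large the function is. The proof also shows that one of the two original assumptions on the probability model can be deleted. Binary regression is treated in a few lines without any approximation.

## 1 Introduction

In a regular parametric model, twice the maximized log likelihood ratio has a chi-square limit (Wilks 1938). When the true parameter is not identifiable, the likelihood ratio test statistic (LRTS) need not even be bounded in probability, as Hartigan (1985) found for normal mixtures. For regression by neural networks, Hagiwara et al. (2001) and Fukumizu (2003) give lower bounds of order $\log n$.

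An upper bound of the same order was obtained by Hagiwara (2001) for a radial basis function model. Fukumizu and Hagiwara (2003) established it for every function class of finite VC-dimension, with no bound on the functions in the class. Their first theorem covers probability models satisfying two conditions, (A-I) and (A-II) below, and their second covers binary regression. More recently, Chardon et al. (2026) determined the worst-case order of the LRTS at finite sample sizes for linear logistic regression.

This paper gives a simpler proof of both theorems of Fukumizu and Hagiwara. The original proof truncates each function and splits the sample according to where the truncation takes place. For the bounded part, it counts the possible splits, applies the $L^2$ covering theorem for VC classes, and controls the approximation error by a moment condition on the supremum of the score. The unbounded part requires three further arguments, two based on Hölder's inequality and one on Hoeffding's inequality.

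We replace this decomposition by one rounding map. A moderate function value is moved to the adjacent grid point *in the direction of the true value*, and a very large one is moved all the way to the true value. The log likelihood ratio of one observation is concave and vanishes at the truth, so it is subadditive on each side of the truth. Hence the loss from rounding is at most the log likelihood ratio evaluated at the remainder. The remainder is either very small or very large, and one inequality handles both cases. Since only the score at the true value enters, (A-I) is not needed.

The other ingredients are known. The union bound over finitely many likelihood ratios, and the use of (A-II) against very large values, come from Fukumizu and Hagiwara (2003), who build on Hagiwara (2001). Counting quantized functions by a Sauer-type lemma is standard in learning theory (Haussler and Long 1995; Anthony and Bartlett 1999, Chapter 12). For binary regression, one could combine such a count with the smooth truncation of Wu et al. (2022). It is shorter to adopt the strategy of Chardon et al. (2026), who write the exponential moment of the LRTS as the sum of Shtarkov (1987) and bound it, for linear classes, through hyperplane arrangements. Our Theorem 2 is the version of their bound for VC classes.

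## 2 Main theorems

Let $\mathcal F$ be a class of real-valued measurable functions on a space $\mathcal X$, and let $\varphi_0:\mathcal X\to\mathbb R$ be the true regression function. Let $p(y|u)$, $u\in\mathbb R$, be probability densities with respect to a fixed measure on $\mathbb R$. Given the covariates $\mathbf X_n=(X_1,\dots,X_n)$, the responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density $p(\cdot|\varphi_0(X_i))$. The LRTS is $\sup_{\varphi\in\mathcal F}L_n(\varphi)$, where

$$L_n(\varphi)=\sum_{i=1}^n\log\frac{p(Y_i|\varphi(X_i))}{p(Y_i|\varphi_0(X_i))}. \tag{1}$$

The subgraph of $\varphi$ is the set $\{(x,t)\in\mathcal X\times\mathbb R\mid t\le\varphi(x)\}$. We write $\dim_{VC}\mathcal F$ for the largest size of a finite set $S\subset\mathcal X\times\mathbb R$ such that every subset of $S$ is the intersection of $S$ with the subgraph of some $\varphi\in\mathcal F$.

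The conditions of Fukumizu and Hagiwara (2003) are as follows, where $E_{Y|u}$ is the expectation under $p(\cdot|u)$. We record (A-I) only for comparison.

**Assumption (A).** The following hold for every $B>0$.

**(A-I).** Some function $A_1$ and some $\alpha>0$ satisfy

$$\log p(y|u_2)-\log p(y|u_1)\le A_1(y;u_1)(u_2-u_1)\qquad(u_1,u_2\in\mathbb R)$$

and $\sup_{|u_0|\le B}E_{Y|u_0}\big[\sup_{|u|\le R}|A_1(Y;u)|\big]=O(R^\alpha)$ as $R\to\infty$.

**(A-II).** Some function $A_2$ and some constants $C>0$, $\beta>1$ satisfy

$$\log p(y|u)-\log p(y|u_0)\le A_2(y;u_0)(u-u_0)-C|u-u_0|^\beta\qquad(|u_0|\le B,\ u\in\mathbb R), \tag{2}$$

together with at least one of two moment conditions:

(a) $\sup_{|u_0|\le B}E_{Y|u_0}\big[|A_2(Y;u_0)|^{\beta/(\beta-1)}\big]<\infty$;

(b) for some $\delta>0$, we have $E\big[\max_{i\le n}|A_2(Y_i;u_i)|\big]\le n^\delta$ whenever $|u_i|\le B$ and the $Y_i$ are independent with densities $p(\cdot|u_i)$.

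Inequality (2) excludes $p(y|u_0)=0<p(y|u)$. Thus the set $\{y\mid p(y|u)>0\}$ does not depend on $u$, and $y$ always ranges over this set. The basic example is standard Gaussian noise, for which $A_2(y;u_0)=y-u_0$, $C=1/2$, and $\beta=2$.

**Theorem 1.** *Suppose that $d=\dim_{VC}\mathcal F<\infty$, that $|\varphi_0|\le B_0$ for some $B_0>0$, and that (A-II) holds. Then for every $a>0$ there are $T>0$ and $n_0$ such that*

$$\mathrm{Prob}\Big(\sup_{\varphi\in\mathcal F}L_n(\varphi)>T\log n\;\Big|\;\mathbf X_n\Big)\le n^{-a} \tag{3}$$

*for all $n\ge n_0$ and all $\mathbf X_n$.*

Binary regression uses the logistic model $p(y|u)=e^{yu}/(1+e^u)$, $y\in\{0,1\}$. Its log likelihood is Lipschitz in $u$, so (2) fails and a separate statement is needed.

**Theorem 2.** *In the logistic model, suppose that $d=\dim_{VC}\mathcal F<\infty$. Then for all $\varphi_0$, $n$, and $\mathbf X_n$,*

$$E\Big[\exp\Big(\sup_{\varphi\in\mathcal F}L_n(\varphi)\Big)\;\Big|\;\mathbf X_n\Big]\le(n+1)^d. \tag{4}$$

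*Consequently, for every $a>0$, the bound (3) holds with $T=2d+a$ for all $n\ge2$ and all $\mathbf X_n$.*

These statements contain Theorems 1 and 2 of Fukumizu and Hagiwara (2003). Their Theorem 1 assumes (A-I) in addition, and their Theorem 2 restricts the ranges of $\varphi_0$ and of the functions in $\mathcal F$. Both assert (3) for some $a>0$.

## 3 Proof of the theorems

The only result we quote is the following classical counting lemma.

**Lemma 3** (Sauer 1972; Shelah 1972). *Let $d=\dim_{VC}\mathcal F<\infty$ and $(x_1,t_1),\dots,(x_N,t_N)\in\mathcal X\times\mathbb R$. As $\varphi$ ranges over $\mathcal F$, the binary vector $(\mathbf 1\{t_j\le\varphi(x_j)\})_{j=1}^N$ takes at most $\sum_{k=0}^d\binom Nk\le(N+1)^d$ values.*

We fix $\mathbf X_n$ and omit the conditioning from the notation. In both theorems $\log p(y|u)$ is continuous in $u$ (in Theorem 1, by the concavity shown below). The LRTS is therefore a supremum over a countable subclass, and is measurable.

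*Proof of Theorem 1.* Take $A_2$, $C$, and $\beta$ from (A-II) with $B=B_0$. Put

$$u_i=\varphi_0(X_i),\qquad Z_i=|A_2(Y_i;u_i)|,\qquad \ell_i(v)=\log\frac{p(Y_i|u_i+v)}{p(Y_i|u_i)},$$

so that $L_n(\varphi)=\sum_i\ell_i(\varphi(X_i)-u_i)$. Either moment condition gives $E[Z_i]\le D$, with a constant $D$ independent of $i$, $n$, and $\mathbf X_n$. In case (a) this holds because the exponent exceeds one. In case (b) it follows by applying the condition at one fixed sample size.

Since $B$ in (A-II) is arbitrary, (2) shows that $\log p(y|\cdot)$ has a supporting line from above at every point. Hence $\ell_i$ is concave. As $\ell_i(0)=0$, we have $\theta\ell_i(v)\le\ell_i(\theta v)$ for $0\le\theta\le1$. Adding these inequalities for $\theta$ and $1-\theta$ gives

$$\ell_i(v)\le\ell_i(w)+\ell_i(v-w)\qquad\text{whenever $w$ lies between $0$ and $v$.} \tag{5}$$

Fix integers $m\ge a+2$ and $r\ge(m+1)/(\beta-1)$. Let $n\ge n_0:=\max\{D+3,\,1/C\}$, and set

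$$h=n^{-m-1},\qquad R=n^r.$$

Then $R/h$ is an integer, $n^mh=1/n$, and $CR^{\beta-1}\ge n^m$.

**(i) Rounding.** Divide $[-R,R)$ into the intervals $[kh,(k+1)h)$ with $k$ an integer. If $v$ belongs to one of them, let $q(v)$ be the endpoint of that interval nearer to zero. For all other $v$, let $q(v)=0$. Then $q(v)$ lies between $0$ and $v$, and the remainder $s=v-q(v)$ satisfies either $|s|\le h$ or $|s|\ge R$.

On the event $\mathcal E=\{\max_iZ_i\le n^m\}$, inequality (2) gives in both cases

$$\ell_i(s)\le|s|\,\big(n^m-C|s|^{\beta-1}\big)\le\frac1n .$$

By (5), it follows that on $\mathcal E$

$$L_n(\varphi)\le1+\sum_{i=1}^n\ell_i\big(q(\varphi(X_i)-u_i)\big)\qquad\text{for all }\varphi\in\mathcal F. \tag{6}$$

**(ii) Union bound.** Let $W\subset\mathbb R^n$ be the set of rounded vectors $(q(\varphi(X_i)-u_i))_{i=1}^n$, $\varphi\in\mathcal F$. This set does not depend on the responses. The rounded vector of $\varphi$ is determined by which of the points

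$$(X_i,\;u_i+kh),\qquad 1\le i\le n,\quad k\in\mathbb Z,\quad |k|\le R/h,$$

lie in the subgraph of $\varphi$. The list has $2n^{m+r+2}+n<n^{m+r+3}$ entries, so Lemma 3 gives $|W|\le n^{d(m+r+3)}$.

For each fixed $w\in W$, the variable $\exp\sum_i\ell_i(w_i)$ is a likelihood ratio and has expectation one. Set $T=d(m+r+3)+m$. By (6) and Markov's inequality,

$$\begin{aligned}
\mathrm{Prob}\Big(\sup_{\varphi\in\mathcal F}L_n(\varphi)>T\log n\Big)
&\le\sum_{i=1}^n\mathrm{Prob}(Z_i>n^m)+\sum_{w\in W}\mathrm{Prob}\Big(\exp\sum_{i=1}^n\ell_i(w_i)>\frac{n^T}{e}\Big)\\
&\le Dn^{1-m}+e\,n^{-m}\;\le\;n^{2-m}\;\le\;n^{-a}.
\end{aligned}$$

This proves (3). □

*Proof of Theorem 2.* For $y\in\{0,1\}^n$, write $P_\varphi(y)=\prod_ip(y_i|\varphi(X_i))$. The true probabilities cancel in the left-hand side of (4), which therefore equals $\sum_y\sup_{\varphi\in\mathcal F}P_\varphi(y)$.

Let $U_1,\dots,U_n$ be independent with distribution function $e^u/(1+e^u)$. Then the random vector $G(\varphi)=(\mathbf 1\{U_i\le\varphi(X_i)\})_{i=1}^n$ has law $P_\varphi$. Choose any $\varphi_y\in\mathcal F$ for each $y$. Lemma 3, applied to the points $(X_i,U_i)$, gives

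$$\sum_yP_{\varphi_y}(y)=E\Big[\,\#\{y\mid G(\varphi_y)=y\}\,\Big]\le(n+1)^d.$$

Taking the supremum over the choices of $\varphi_y$ proves (4). By Markov's inequality, the probability in (3) is at most $(n+1)^dn^{-T}$, which is at most $n^{2d-T}$ for $n\ge2$. □
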